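# Vector Field Following for Jerk-Limited Quadrotors: A Sharp Hölder-2/3 Threshold with Applications to Safety-Critical Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that make a quadrotor converge to a velocity field typically differentiate the field twice, so their inputs grow with its derivatives. We determine how much regularity is actually needed when the jerk is bounded. We consider continuous fields whose integral curves have bounded jerk and stay away from free fall. Small velocity perturbations can then be absorbed with bounded overshoot, under some finite jerk limit, if and only if the field is uniformly Hölder continuous in position with exponent 2/3. Necessity holds for every control strategy, including discontinuous strategies with full preview. For sufficiency, we construct a memoryless feedback, discontinuous only at zero error, that converges locally in finite time and never differentiates the field across its integral curves. We also bracket the optimal peak error of continuous strategies, and show on shear flows that commanding thrust directly can lower the threshold to 1/2. Finally, we derive a safety guarantee for the feedback and a speed limit near obstacles for every safe field that is trackable in this sense.

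## I. Introduction

A convenient way to keep a quadrotor safe is to design a safe velocity field for its center of mass and let an inner controller follow it. The design then takes place in three dimensions, where control barrier functions (CBFs) [1] are easy to construct. Its success depends on which fields the inner controller can follow with limited actuation.

Existing constructions address smooth fields. Zhou and Schwager [2] compute the inputs along integral curves by differential flatness. Mirtaba and Cohen [3] give two reduced-attitude controllers with exponential convergence and safety guarantees. One uses dynamic extension, and the other commands thrust directly. De Sa and Ames [4] treat a wider class of underactuated systems. The controllers of [3] contain second derivatives of the field, and such requirements have motivated the construction of infinitely differentiable guidance fields [5].

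A complementary line of work takes exponential tracking as a hypothesis, or accepts a residual tracking error, and deduces safety from it [6], [7]. Known limitations include topological obstructions to imposing first-order dynamics on second-order systems [8] and the clearance lost while a rate-limited quadrotor reorients [9]. To our knowledge, the regularity that a field must have in order to be tracked with bounded inputs has not been identified.

In this paper, we determine how far the smoothness hypothesis of [3] can be lowered. For fields whose integral curves are feasible, we:

1. prove that bounded jerk and bounded overshoot force Hölder continuity with exponent 2/3, and bracket the optimal peak error of continuous strategies (Theorems 1 and 2);
2. construct a memoryless feedback that locally tracks every such field when the jerk limit is large enough (Theorem 3);
3. separate dynamic extension from direct thrust control on shear flows (Theorem 4);
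4. obtain a safety guarantee and a speed limit near obstacles (Theorems 5 and 6).

The estimates are quantitative, so they also constrain smooth fields with fine spatial structure.

Several of our tools are classical. The lower bound uses an iteration in the style of Graves' open mapping theorem [10]. The optimal maneuver is built from an Euler spline, an extremal function of Kolmogorov's inequality [11]. The feedback uses Korobov's implicit Lyapunov function [12], [13], and treats the roughness of the field as measurement noise, to which homogeneous controllers are known to be robust [14]. Homogeneous safety filters for integrator chains appear in [15].

The closest regularity result we know is that continuous solutions of Burgers' equation with bounded source are Hölder-1/2 [16], [17]. That effect comes from the non-crossing of curves on a line. In three dimensions, shear flows have straight integral curves and can be arbitrarily rough, so the regularity found here is imposed by tracking.

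## II. Preliminaries and Problem Formulation

We write $b_1,b_2,b_3$ for the standard basis of $\mathbb R^3$ and $\|\cdot\|$ for the Euclidean norm.

### A. Quadrotor Model

The reduced-attitude model [3] is
$$\ddot p=\tfrac{T}{m}R_3-gb_3,\qquad \dot R_3=\omega_2R_1-\omega_1R_2, \tag{1}$$
where $T$ is the thrust, $R_i$ are the body axes, and $\omega_i$ are the body rates. Under dynamic extension, the inputs are $(\dot T,\omega_1,\omega_2)$. While $T>0$, they correspond bijectively to the jerk $u=p^{(3)}$:
$$\dot T=mR_3^\top u,\qquad \omega_1=-\tfrac mT R_2^\top u,\qquad \omega_2=\tfrac mT R_1^\top u. \tag{2}$$
Thus bounds on thrust, thrust rate and body rates imply a jerk bound. Conversely, a jerk bound limits the inputs (2) as long as $T$ stays away from zero.

We therefore study
$$p^{(r)}=u,\qquad \|u\|\le J,\qquad r\ge2,\quad n:=r-1, \tag{3}$$
with $J>0$. The main case is $r=3$. The case $r=2$ contains all trajectories of a thrust-limited quadrotor, and $r=4$ describes a snap limit, as arises at the moment level. Throughout, $c$ and $C$ denote positive constants that depend only on $r$.

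### B. Flyable Vector Fields

Let $v_d:\mathbb R^3\times\mathbb R\to\mathbb R^3$ be continuous. Exact following requires feasible integral curves, which motivates our standing assumption.

**Definition 1.** Fix $J_0\ge0$. A *flight line* is a solution $\gamma:\mathbb R\to\mathbb R^3$ of $\dot\gamma=v_d(\gamma,t)$ whose $n$-th derivative is $J_0$-Lipschitz. The field is *flyable* if a flight line passes through every $(p,t)$. For $r\ge 3$, it has *thrust margin* $f_0>0$ if $\|\ddot\gamma+gb_3\|\ge f_0$ on all flight lines.

Integral curves need not be unique. We measure spatial regularity by
$$\mu(\ell):=\sup_{t,\ \|p-q\|\le\ell}\|v_d(p,t)-v_d(q,t)\|,\qquad H_\ell:=\sup_{0<d\le\ell}\frac{\mu(d)}{d^{\,n/r}}.$$
Subdividing segments shows that $\mu$ is subadditive. We call $v_d$ *Hölder-$\beta$* if $\mu(d)=O(d^\beta)$ as $d\to0$.

### C. Problem Formulation

A *kick* $w\in\mathbb R^3$, applied to a flight line $\gamma$ at time $t_0$, is the initial condition
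$$\dot p(t_0)=\dot\gamma(t_0)+w,\qquad p^{(i)}(t_0)=\gamma^{(i)}(t_0)\quad(0\le i\le n,\ i\ne1).$$
For $r=3$, a kick changes the velocity and leaves the position, thrust and thrust direction unchanged.

**Definition 2.** A *strategy* assigns a trajectory of (3) on $[t_0,\infty)$ to every $(\gamma,t_0,w)$ with $\|w\|\le\delta_0$, where $\delta_0>0$. It is *continuous* if $p(t)$ is continuous in $w$ for fixed $\gamma,t_0,t$. Its *peak error* $E(\delta)$ is the supremum of $\|\dot p(t)-v_d(p(t),t)\|$ over all kicks with $\|w\|\le\delta$ and all $t\ge t_0$. It has *overshoot* $M$ if $E(\delta)\le M\delta$ for all $\delta\le\delta_0$.

A strategy may use memory and complete knowledge of the field. Locally Lipschitz feedback laws give continuous strategies. Any exponential estimate
$$\|\dot p-v_d\|\le M\|w\|e^{-k(t-t_0)}$$
implies overshoot $M$. For example, [3, Thm. 1] gives such an estimate along its solutions when $\partial v_d/\partial p$ is bounded, but imposes no input limit.

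Our first objective is to characterize the flyable fields that admit finite overshoot. Our second is to determine the consequences for position constraints.

## III. Vector Field Tracking

This section proves the lower bound, matches it first with a maneuver and then with a feedback law, and finally considers direct thrust control.

### A. Lower Bound

For $K,\delta>0$, define a reaction time and a reaction distance:
$$\tau:=\Big(\frac{n!\,\delta}{K}\Big)^{1/n},\qquad D_K(\delta):=\frac nr\,\delta\tau. \tag{4}$$
For $r=3$, we have $D_K(\delta)=\sqrt{8\delta^3/(9K)}$. The next theorem shows that variation of the field over this distance appears in the tracking error.

**Theorem 1.** *Let $v_d$ be flyable and set $K=J+J_0$.*

*(a) Every continuous strategy satisfies, for $\delta\le\delta_0$,*
$$E(\delta)\ge\mu(D_K(\delta))-2\delta.$$

*(b) If some strategy, continuous or not, has overshoot $M$, then*
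$$H_{\ell_0}\le4(M+2)K^{1/r},\qquad \ell_0:=D_K(\delta_0). \tag{5}$$

*Proof.* Fix $(p_0,t)$ and a flight line $\gamma$ through it. Apply a kick with $\|w\|\le\delta$ to $\gamma$ at the earlier time $t-\tau$. Let $X(w)$ and $V(w)$ be the resulting position and velocity at time $t$. Since $\|(p-\gamma)^{(r)}\|\le K$, Taylor's theorem and (4) give
$$\|X(w)-p_0-\tau w\|\le\frac{K\tau^r}{r!}=\frac{\delta\tau}{r},\qquad \|V(w)-v_d(p_0,t)\|\le\delta+\frac{K\tau^n}{n!}=2\delta. \tag{6}$$
The second estimate implies
$$\|v_d(X(w),t)-v_d(p_0,t)\|\le E(\delta)+2\delta. \tag{7}$$

(a) Let $\|q-p_0\|\le D_K(\delta)$. By (6), the continuous map
$$w\mapsto w-\frac{X(w)-q}{\tau}$$
sends the closed ball of radius $\delta$ into itself. Brouwer's theorem gives a fixed point, at which $X(w)=q$. The claim follows from (7) by taking the supremum over $p_0,q,t$.

(b) A discontinuous strategy may avoid $q$, so we approach $q$ iteratively at the fixed time $t$. Let $0<d:=\|q-p_0\|\le\ell_0$. Choose
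$$\delta=(K/n!)^{1/r}d^{\,n/r}\le\delta_0,$$
so that $\delta\tau=d$, and take $w=(q-p_0)/\tau$. By (6) and (7), the point $p_1:=X(w)$ satisfies
$$\|p_1-q\|\le d/r,\qquad \|v_d(p_1,t)-v_d(p_0,t)\|\le(M+2)K^{1/r}d^{\,n/r}.$$
Repeat the construction with a flight line through $(p_1,t)$, and continue, stopping if $q$ is reached. The resulting points satisfy $\|p_j-q\|\le d/r^j$. Summing the increments and using continuity of $v_d$ at $q$ yields
$$\|v_d(q,t)-v_d(p_0,t)\|\le\frac{(M+2)K^{1/r}d^{\,n/r}}{1-r^{-n/r}}.$$
Since $r^{-n/r}\le2^{-1/2}<3/4$, this proves (5). ∎

The theorem does not assume that the error converges. The obstruction arises entirely during the transient.

### B. Optimal Peak Error

For the dynamically extended quadrotor, the reaction distance in Theorem 1(a) has the correct constant.

**Theorem 2.** *Let $r=3$ and $J>J_0$, and let $v_d$ be flyable with $\mu(0^+)=0$. The infimum $E^*(\delta)$ of the peak error over continuous strategies satisfies*
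$$\mu\big(D_{J+J_0}(\delta)\big)-2\delta\ \le\ E^*(\delta)\ \le\ \mu\big(D_{J-J_0}(\delta)\big)+\delta. \tag{8}$$
*The upper bound is approached by strategies that rejoin the flight line in finite time and satisfy $\|\ddot p-\ddot\gamma\|\le\sqrt{2J\delta}$. These keep $T>0$ if the field has thrust margin $f_0>\sqrt{2J\delta}$.*

*Proof.* Only the upper bound remains. Define the Euler spline by $y_*(t)=t-t^3/3$ on $[-1,1]$ and $y_*(t+2)=-y_*(t)$. It is $C^2$, with
$$|y_*|\le\tfrac23,\qquad|y_*'|\le1,\qquad|y_*''|\le2,\qquad|y_*'''|\le2\ \text{ a.e.}$$
Let $\chi:[0,\infty)\to[0,1]$ be smooth, compactly supported and equal to one near zero. Given $\lambda>1$, set $y(t)=\chi(\eta t)y_*(t)$. For small $\eta>0$, the product rule gives
$$|y|\le\tfrac23,\qquad |y'|\le\lambda,\qquad|y''|\le2\lambda,\qquad|y'''|\le2\lambda^2.$$
Moreover, $(y,y',y'')(0)=(0,1,0)$. Respond to a kick $w\neq0$ with
$$p(t)=\gamma(t)+\theta\,y\Big(\frac{t-t_0}{\theta}\Big)w,\qquad \theta=\lambda\sqrt{\frac{2\|w\|}{J-J_0}}, \tag{9}$$
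and to $w=0$ with $p=\gamma$.

This strategy is continuous. Its jerk is at most $J_0+2\lambda^2\|w\|/\theta^2=J$, and for $\|w\|\le\delta$,
$$\|p-\gamma\|\le\lambda D_{J-J_0}(\delta),\qquad\|\dot p-\dot\gamma\|\le\lambda\delta,\qquad \|\ddot p-\ddot\gamma\|\le\sqrt{2J\delta}.$$
Hence $E(\delta)\le\mu(\lambda D_{J-J_0}(\delta))+\lambda\delta$. Monotonicity, subadditivity and $\mu(0^+)=0$ make $\mu$ continuous, so we may let $\lambda\downarrow1$. ∎

When $J_0=0$, (8) determines the optimal peak error of each individual field to within $3\delta$. If also $\mu(\ell)=H\ell^{2/3}$, the infimal overshoot $M^*$ of continuous strategies satisfies
$$\frac{2H}{(9J)^{1/3}}-2\le M^*\le\frac{2H}{(9J)^{1/3}}+1.$$

### C. Feedback Controller

The maneuver (9) remembers the original flight line. We now design a memoryless controller for any $r\ge2$ that handles small errors in all states. The following lemma supplies the desired acceleration and higher derivatives, even when $v_d$ is nowhere differentiable.

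**Lemma 1.** *Suppose that $J\ge J_0$ and $H_\ell\le\kappa^nJ^{1/r}$ with $0<\kappa\le1$. Let $\tau>0$ satisfy $J(2\tau)^r\le\ell$. If two flight lines satisfy $\|\gamma(t)-\tilde\gamma(t)\|\le J\tau^r$, then*
$$\|\gamma^{(i)}(t)-\tilde\gamma^{(i)}(t)\|\le CJ(\kappa\tau)^{r-i},\qquad1\le i\le n.$$

*Proof.* Let $y=\gamma-\tilde\gamma$. While $\|y\|\le\ell$, we have $\|\dot y\|\le H_\ell\|y\|^{n/r}$, so $\|y\|^{1/r}$ grows at rate at most $J^{1/r}/r$. On $[t,t+\tau]$, it follows that $\|y\|<J(2\tau)^r$, and hence that $\|\dot y\|\le2^nJ(\kappa\tau)^n$.

On $[t,t+\kappa\tau]$, the Taylor polynomial of $\dot y$ at $t$ of degree $n-1$ differs from $\dot y$ by at most $2J(\kappa\tau)^n/n!$. The polynomial is therefore bounded there by $CJ(\kappa\tau)^n$. Rescale the interval to $[0,1]$. Equivalence of norms on polynomials of degree at most $n-1$ bounds the coefficients:
$$\|y^{(i)}(t)\|(\kappa\tau)^{i-1}\le CJ(\kappa\tau)^n.\qquad∎$$

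Letting $\tau\to0$ shows that all flight lines through $(p,t)$ share their first $n$ derivatives. Denote these by $v_i(p,t)$, so that $v_1=v_d$. By the lemma, each $v_i$ is uniformly continuous in $p$, uniformly in $t$. It is also continuous along flight lines, and hence jointly continuous.

For $J>J_0$, define the errors and their size by
$$e_i:=p^{(i)}-v_i(p,t),\qquad \varepsilon:=\frac{J-J_0}{n},\qquad \rho(e):=\max_{1\le i\le n}\Big(\frac{\|e_i\|}{\varepsilon}\Big)^{1/(r-i)}.$$

Next, we recall the implicit Lyapunov construction [12], [13]. Let $(A,B)$ be the chain of $n$ integrators on $(\mathbb R^3)^n$, and put
$$G=\operatorname{diag}(nI_3,\dots,2I_3,I_3),\qquad\Gamma(t)=e^{-At}B,\qquad W=\int_0^\infty e^{-t}\,\Gamma\Gamma^\top dt\succ0.$$
Since $\dot\Gamma=-A\Gamma$ and $G\Gamma=\Gamma+t\dot\Gamma$, integration by parts gives
$$AW+WA^\top=BB^\top-W,\qquad GW+WG=\int_0^\infty(1+t)e^{-t}\,\Gamma\Gamma^\top dt.$$
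Thus $P=W^{-1}$ satisfies
$$PA+A^\top P=PBB^\top P-P,\qquad PG+GP\succ0. \tag{10}$$
Multiplying the first identity in (10) by $W$ and taking traces gives $\operatorname{tr}(B^\top PB)=3n$. All blocks of $P$ are multiples of $I_3$, so $B^\top PB=nI_3$.

For $x\ne0$, define $s(x)>0$ and $\sigma(x)\in\mathbb R^3$ by
$$z=\varepsilon^{-1}s^{-G}x,\qquad z^\top Pz=1,\qquad\sigma=B^\top Pz. \tag{11}$$
By (10), $z^\top Pz$ decreases from $\infty$ to $0$ as $s$ increases, with negative derivative. Hence $s$ and $\sigma$ are well defined and smooth away from zero. They satisfy
$$s(\lambda^Gx)=\lambda s(x),\qquad\sigma(\lambda^Gx)=\sigma(x),\qquad\|\sigma\|\le\sqrt n$$
for $\lambda>0$. Homogeneity and compactness give $\rho/C\le s\le C\rho$. We set $s(0)=0$.

The controller is
$$u=-J\,\frac{\sigma(e)}{\max\{\|\sigma(e)\|,\ \varepsilon/(2J)\}},\qquad e\ne0. \tag{12}$$
For $r=3$, it only requires the positive root $s$ of a quartic:
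$$\|e_1+se_2\|^2+s^2\|e_2\|^2=\varepsilon^2s^4,\qquad\sigma=\frac{e_1+2se_2}{\varepsilon s^2}.$$

The controller is continuous where $e\neq0$. At $e=0$, we allow every $\|u\|\le J$, as is customary in sliding mode control. The resulting differential inclusion is upper semicontinuous, has compact convex values and has linear growth. Its solutions therefore exist for all $t\ge t_0$ [18].

**Theorem 3.** *There are $c,C>0$, depending only on $r$, with the following property. Let $v_d$ be flyable, $J>J_0$ and $\rho_0:=\rho(e(t_0))$. Suppose that, for some $\ell>0$,*
$$H_\ell\le c\,(1-J_0/J)^{2n}J^{1/r},\qquad J\rho_0^r\le c\,\ell. \tag{13}$$
*Then every solution of (3), (12) satisfies*
$$\|e_i(t)\|\le C\varepsilon\rho_0^{\,r-i}\quad(t\ge t_0,\ 1\le i\le n),\qquad e(t)=0\quad(t\ge t_0+C\rho_0). \tag{14}$$
*In particular, the overshoot for small kicks is at most $C$. If $r=3$ and the field has thrust margin $f_0\ge2C\varepsilon\rho_0$, then $T\ge mf_0/2$, $|\dot T|\le mJ$ and $\|(\omega_1,\omega_2)\|\le2J/f_0$.*

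*Proof.* The error $e(t)$ need not be differentiable. We therefore compare the solution with one fixed flight line until the error has halved, and then choose a new line.

Suppose that $s_0:=s(e(t_0))>0$. Let $\gamma$ be a flight line through $(p(t_0),t_0)$, and set $x_i=p^{(i)}-\gamma^{(i)}$ for $1\le i\le n$. Then $x(t_0)=e(t_0)$ and
$$\dot x=Ax+B(u-\gamma^{(r)}).$$

*Step 1: Decrease under a small measurement error.* Write $s=s(x)$, $\sigma=\sigma(x)$ and $\hat\sigma=\sigma(e)$. From (11),
$$s\dot z=Az+\varepsilon^{-1}B(u-\gamma^{(r)})-\dot s\,Gz.$$
Differentiating $z^\top Pz=1$ and using (10) gives, almost everywhere,
$$\dot s\;z^\top(PG+GP)z=\|\sigma\|^2-1+\tfrac2\varepsilon\sigma^\top(u-\gamma^{(r)}). \tag{15}$$
The controller satisfies $\hat\sigma^\top u\le-J\|\hat\sigma\|+\varepsilon/8$. Consequently,
$$\sigma^\top(u-\gamma^{(r)})\le-n\varepsilon\|\sigma\|+2J\|\sigma-\hat\sigma\|+\varepsilon/8.$$
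If $\|\sigma-\hat\sigma\|\le\varepsilon/(16J)$, the right side of (15) is at most
$$\|\sigma\|^2-2n\|\sigma\|-\tfrac12\le-\tfrac12.$$
In that case $\dot s\le-1/C_1$, where $C_1$ depends only on $r$.

*Step 2: The measurement error is small.* Let $[t_0,t_1]$ be the largest initial subinterval of $[t_0,t_0+C_1s_0]$ on which $s_0/4\le s(x)\le2s_0$. There, $\|x_1\|\le C\varepsilon s_0^n$, so
$$\|p-\gamma\|\le J(C_2s_0)^r$$
with $C_2$ depending only on $r$.

Apply Lemma 1 to $\gamma$ and a flight line through $(p(t),t)$, with $\tau=C_2s_0$ and $\kappa=c^{1/n}(1-J_0/J)^2$. For small $c$, its hypotheses follow from (13). We obtain
$$\|e_i-x_i\|\le C\kappa J\,s(x)^{r-i}.$$
Thus $\varepsilon^{-1}s(x)^{-G}e$ lies within $C\kappa J/\varepsilon$ of $z$.

The maps $z\mapsto s(\varepsilon z)$ and $z\mapsto\sigma(\varepsilon z)$ depend only on $r$ and are Lipschitz near the ellipsoid $z^\top Pz=1$. Since $\kappa J/\varepsilon=c^{1/n}n^2\varepsilon/J$, a sufficiently small $c$ ensures
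$$\Big|\frac{s(e)}{s(x)}-1\Big|+\|\hat\sigma-\sigma\|\le\frac{\varepsilon}{16J}\le\frac1{16}\qquad\text{on }[t_0,t_1]. \tag{16}$$
In particular, $e\neq0$ on this interval.

*Step 3: Iteration.* By Steps 1 and 2, $s(x)$ decreases at rate at least $1/C_1$ on $[t_0,t_1]$. The interval must therefore end with $s(x(t_1))=s_0/4$. By (16), $s(e)\le2s_0$ throughout, and $s(e(t_1))\le s_0/2$.

Restart at $t_1$ with a new flight line and repeat. The durations sum to at most $2C_1s_0$, and $e$ vanishes at the limiting time by continuity. The error cannot leave zero afterwards. Otherwise, restarting just after the left endpoint of a maximal interval on which $e\ne0$ would produce a zero inside that interval. The same argument covers $s_0=0$.

Since $s$ and $\rho$ are comparable, (14) follows. A kick has $\varepsilon\rho_0^n=\|w\|$, which gives the overshoot bound. The last claim follows from $T/m\ge f_0-\|e_2\|$ and (2). ∎

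After a kick, (14) implies an exponential estimate at every rate $k$, with prefactor $Ce^{kC\rho_0}$. Together, Theorems 1 and 3 give the threshold.

**Corollary 1.** *For a flyable field, the following are equivalent:*

1. *For some finite $J$, some strategy has finite overshoot.*
2. *The field is Hölder-$(1-1/r)$.*
3. *For some finite $J$, the feedback (12) is well defined and satisfies (14) for all sufficiently small initial errors.*

*If the field is Hölder-$\beta$ with $\beta>1-1/r$, then statement 3 holds for every $J>J_0$.*

*Proof.* Theorem 1(b) gives $1\Rightarrow2$. If $H_\ell<\infty$, the first condition in (13) holds for all $J>2J_0+CH_\ell^r$, so $2\Rightarrow3$. Selecting one solution for each small kick gives $3\Rightarrow1$. If $\beta>1-1/r$, then $H_\ell\to0$ as $\ell\to0$, so (13) can be met for any $J>J_0$. ∎

The threshold is thus $2/3$ under a jerk limit and $3/4$ under a snap limit. By (5), the power $H^r$ in the required input cannot be lowered at fixed overshoot.

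### D. Direct Thrust Control

The geometric controller of [3] is motivated by the delay that dynamic extension introduces. We show that this delay changes which fields can be tracked. Consider (1) with
$$0\le T/m\le\bar a,\qquad\|\dot R_3\|\le\Omega, \tag{17}$$
where $\bar a\ge2g$ and $\Omega>0$, and with no limit on $\dot T$. Take a horizontal shear flow
$$v_d(p)=\varphi(\nu^\top p)\,b_1,\qquad\nu=(0,\nu_2,\nu_3),\quad\|\nu\|=1, \tag{18}$$
with $\varphi$ continuous. Its flight lines have constant velocity, so $J_0=0$. Strategies are defined as before, with kicks starting from $R_3=b_3$.

**Theorem 4.** *Under (17), the field (18) admits a strategy with finite overshoot if and only if it is Hölder-$\beta$, where $\beta=1/2$ if $\nu_3\ne0$ and $\beta=2/3$ if $\nu_3=0$.*

*Proof.* Since $\|\ddot p\|\le\bar a+g$, Theorem 1(b) with $r=2$ shows that exponent $1/2$ is always necessary.

Suppose that $\nu_3=0$. After a kick, the horizontal acceleration has norm at most $\bar a\Omega(t-t_0)$. Hence (6) holds for the horizontal components, with $r=3$ and $K=\bar a\Omega$. The field is horizontal and depends only on horizontal position. The proof of Theorem 1(b) therefore applies in the horizontal plane and forces exponent $2/3$.

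For sufficiency, consider the maneuver (9) with $J=g\Omega/2$ and $\sqrt{2J\|w\|}\le g/2$. It keeps $T/m\in[g/2,3g/2]$, so it obeys (17) by (2). It has finite overshoot on Hölder-2/3 fields, which settles the case $\nu_3=0$.

Finally, suppose that $\nu_3\ne0$ and $\mu(d)\le H\sqrt d$ for small $d$. After a small kick of size $\delta$, hold $R_3=b_3$ and choose $T\in\{0,2mg\}$ to drive $\nu^\top\dot p$ to zero. During this phase, the velocity changes by at most $\delta/|\nu_3|$, and $\nu^\top p$ changes by at most $\delta^2/(2g|\nu_3|)$. The error is therefore at most
$$\Big(1+\frac1{|\nu_3|}+\frac{H}{\sqrt{2g|\nu_3|}}\Big)\delta.$$
Now reset $T=mg$. The state is a kick $w'$ with $\nu^\top w'=0$. Applying (9) keeps $\nu^\top p$ constant, so it removes the error with peak at most $\lambda\|w'\|$. ∎

For example, the field $\sqrt{|p_3|}\,b_1$ can be tracked with finite overshoot under (17). By Theorem 1, this becomes impossible once any finite limit on $|\dot T|$ is added.

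## IV. Safety-Critical Control

We return to (3) and consider a constraint set $\mathcal C=\{p:h(p)\ge0\}$, where $h$ is $C^1$ and $\nabla h\ne0$ on $\{h=0\}$. We call $v_d$ *safe* if
$$\nabla h(p)^\top v_d(p,t)\ge-\alpha(h(p))\qquad\text{for all }(p,t), \tag{19}$$
for some extended class $\mathcal K$ function $\alpha$.

### A. Safety with the Feedback Controller

The next result transfers (19) to the closed loop. It needs neither a robustness term in (19) nor a gain condition involving $\alpha$.

**Theorem 5.** *Let $v_d$ be safe, and let the hypotheses of Theorem 3 hold with $c$ sufficiently small. There is $C'$, depending only on $r$, such that if $p(t_0)\in\mathcal C$ and*
$$\operatorname{dist}(p(t_0),\partial\mathcal C)\ge C'J\rho_0^r, \tag{20}$$
*then every solution of (3), (12) satisfies $p(t)\in\mathcal C$ for all $t\ge t_0$.*

*Proof.* Suppose first that $\rho_0>0$. With $C$ from (14), choose $L$ such that $L^r>C(L^n+C)$. Set $C'=L^r$ and $d_*=C'J\rho_0^r$. For small $c$, (13) gives $d_*\le\ell$ and $H_\ell\le J^{1/r}$.

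Let $d(t)=\operatorname{dist}(p(t),\partial\mathcal C)$. Consider a time at which $d$ is differentiable, $p\in\mathcal C$ and $0<d\le d_*$. If $q$ is a nearest boundary point, then $\nu=(p-q)/d$ is the inward unit normal at $q$, and $\dot d=\nu^\top\dot p$. By (19), $\nu^\top v_d(q,t)\ge0$. Hence
$$\dot d\ge-H_\ell d^{\,n/r}-\|e_1\|\ge-(L^n+C)J\rho_0^n.$$
At this rate, $d$ cannot fall from $d_*$ to zero within time $C\rho_0$.

After that time, or from the start if $\rho_0=0$, we have $\dot p=v_d(p,t)$. Then (19) gives $\dot h\ge0$ wherever $h\le0$, so $h$ cannot become negative. ∎

**Remark 1.** The order of the margin (20) cannot be improved in general. Take $v_d=0$, $J_0=0$ and a flat wall. By (6), a kick of size $\delta$ toward the wall consumes clearance at least $D_J(\delta)$ under every strategy. This is a constant multiple of $J\rho_0^r$.

### B. A Speed Limit for Safe Vector Fields

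Necessity of Hölder continuity also restricts the design of the field. An obstacle limits the speed nearby, even along integral curves that do not point toward it.

**Theorem 6.** *Let $v_d$ be safe and flyable, and suppose that some strategy has overshoot $M$. Let $\mathcal O$ be a bounded component of $\mathbb R^3\setminus\mathcal C$, contained in the ball of radius $\varrho$ about $p$. With $\ell_0$ as in (5),*
$$\|v_d(p,t)\|\le4(M+2)(J+J_0)^{1/r}\,\lceil \varrho/\ell_0\rceil^{1/r}\varrho^{\,n/r}. \tag{21}$$

*Proof.* Let $v=v_d(p,t)\ne0$, and let $q$ minimize $v^\top q$ over the closure of $\mathcal O$. Then $h(q)=0$, and $\mathcal O$ coincides with $\{h<0\}$ near $q$. It follows that $\nabla h(q)$ is a positive multiple of $-v$. By (19), $v^\top v_d(q,t)\le0$, so
$$\|v\|^2\le v^\top\big(v-v_d(q,t)\big)\le\|v\|\,\mu(\varrho).$$
With $N=\lceil \varrho/\ell_0\rceil$, subadditivity gives $\mu(\varrho)\le NH_{\ell_0}(\varrho/N)^{n/r}$. Substituting (5) completes the proof. ∎

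## V. Examples

We illustrate the results analytically for $r=3$.

**Smooth fields with fine structure.** Consider
$$v_d=k^{-\beta}\sin(kp_2)\,b_1,\qquad\beta>0.$$
These fields are analytic, have straight flight lines and tend uniformly to zero as $k\to\infty$. Since $\mu(\pi/k)=2k^{-\beta}$, Theorem 1 gives, for $k\ge\pi/\ell_0$,
$$M+2\ge\frac{k^{2/3-\beta}}{2\pi^{2/3}J^{1/3}}.$$
For $\beta<2/3$ and fixed $J,\delta_0$, the overshoot of every strategy thus diverges with $k$.

For $\beta=2/3$, we have $H_\ell\le2^{1/3}$ for all $k$ and $\ell$. The feedback (12) tracks the whole family with one jerk limit, one overshoot bound and one range of kicks. In comparison, after the kick $\delta b_2$ at a crest of the sine, the dynamic extension controller of [3] commands a jerk of at least $k^{4/3}\delta^2$, whatever its gains.

Theorem 3 also applies to the shear flow with the nowhere differentiable Weierstrass profile $\sum_{j\ge0}2^{-2j/3}\sin(2^jp_2)$.

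**Flight through clutter.** Place a ball of fixed radius less than $1/2$ at each point of $\mathbb Z^3$. Then (21) applies everywhere with $\varrho=2$. For fixed $J,J_0,M,\delta_0$, every safe flyable field with overshoot $M$ has speed at most some $V$, however small the balls are. Following it over a distance $L$ takes time at least $L/V$.

The same vehicle can fly from rest to rest along the free line $\{(x,\frac12,\frac12):x\in\mathbb R\}$ in time $O(\sqrt L)$, with bounded thrust and jerk. It can also reject small kicks about that trajectory using (9). In this environment, requiring one field to be both trackable and safe throughout the free space causes a quadratic slowdown.

## VI. Conclusion

Among fields with feasible integral curves that avoid free fall, Hölder-2/3 continuity is exactly what a quadrotor needs to absorb small velocity errors with bounded jerk and bounded overshoot. Given enough jerk, a memoryless feedback attains this threshold and preserves safety with a margin of optimal order. Two questions remain open. One is whether a memoryless feedback, continuous away from zero error, can attain the critical exponent with an arbitrarily small reserve $J-J_0$, as the maneuver (9) does. The other is how to characterize trackable fields under direct thrust control beyond shear flows.
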